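# Model-Free Coordination in Team Markov Games with Arbitrary Teammates

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for coordinated Q-learning requires every player of a team Markov game to run the algorithm. We remove this requirement with a new method, *coordinated aspiration learning* (CAL). An unknown subset of the players runs CAL, each seeing only the state, the reward and its own action. The other players may behave arbitrarily. With probability 1, the learners secure the largest value that they could jointly guarantee if they knew which mixed actions the others use in the limit. If the others are stationary or absent, the learners settle on a jointly optimal policy. We also determine the optimal regret exponent in this information structure. If learner $k$ has $d_k+1$ actions, the minimax regret is $T^{(\kappa+1)/(\kappa+2)}$ up to logarithmic factors, where $\kappa=\min\{\frac12\sum_k d_k,\ \sum_k d_k-\max_k d_k\}$.

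---

Agents that share a reward need not share a learning algorithm. Some members of a team may follow fixed rules, some may learn by other methods, and some may be faulty. The agents that do learn should then obtain as much as their teammates allow, even if they cannot tell who is learning with them.

Wang and Sandholm [16] introduced optimal adaptive learning, a model-based method that converges to an optimal equilibrium of a team Markov game. Melo and Ribeiro [11] gave a model-free counterpart, coordinated Q-learning (CQL). Their Theorem 2.2 states that, if all players observe joint actions and run CQL, they learn $Q^*$ and coordinate in an optimal equilibrium with probability 1 (w.p.1).

Brafman and Tennenholtz [5] obtained polynomial learning times. Yongacoglu, Arslan and Yüksel [19] reached team optimality without observing actions, and Xu, Bi and Chang [18] obtained regret of order $\sqrt T$ in episodic games. These optimality results also need every player to comply.

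Bowling and Veloso [4] call a learner *rational* if it learns a best response to stationary players. Donmez, Unlu and Sayin [7] prove approximate rationality in team Markov games, against pure stationary teammates. Vu, Powers and Shoham [15] treat groups of learners in repeated games. Their learners respond jointly to a target class of opponents and otherwise secure their individual security values.

For a single learner facing an arbitrary, unobserved opponent in an episodic Markov game, Tian et al. [13] obtain regret of order $T^{2/3}$ relative to the minimax value. Liu et al. [8] strengthen this benchmark by restricting the opponent to the strategies it actually used, an idea also found in opportunistic approachability [3].

In this paper we extend the theorem of [11] to any set of learners and any behavior of the remaining players (Theorem 2.4). Our benchmark combines the idea of [3, 8] with the team-maxmin value of von Stengel and Koller [14]. We bound the regret (Theorem 2.5) and prove a lower bound with the same exponent for all sizes of the action sets (Theorem 3.2). With two actions each, the exponent is $1/2$ for one learner and $(n+2)/(n+4)$ for $n\ge2$ learners. To our knowledge, neither the guarantee for a set of learners nor its exponent was known.

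Section 1 defines the model and the benchmark. Section 2 describes CAL and proves its guarantees. Section 3 examines three games, the last of which gives the lower bound. Section 4 discusses what remains open.

## 1 Markov games and arbitrary teammates

### 1.1 Team Markov games

A team Markov game has $N$ players, a finite state set $\mathcal X$, action sets $\mathcal A^k$ of sizes $m_k=d_k+1\ge2$, and a discount factor $\gamma\in[0,1)$. At time $t$ the players choose a joint action $A_t$ in state $X_t$. Given the past, the law of the common reward $R_t\in[0,1]$ and the next state $X_{t+1}$ depends only on $(X_t,A_t)$. This law is unknown.

We multiply all values by $1-\gamma$, so that they lie in $[0,1]$. We write $\mathcal P(E)$ for the set of distributions on $E$, and measure distances between distributions in total variation.

### 1.2 Learners and outsiders

A nonempty set $C$ of players, the *learners*, runs our algorithm. Each learner observes the states, the rewards and its own actions, and has private coins. The joint mixed actions of the learners form the set of product distributions $\Pi=\prod_{k\in C}\mathcal P(\mathcal A^k)$.

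The other players are the *outsiders*. They may know the game, the whole past and the learners' internal variables, and they may correlate their actions with each other. They cannot foresee the coins with which the learners sample their current actions.

Formally, let $\mathcal F_t$ contain everything that precedes the sampling of $A_t$. Given $\mathcal F_t$, the law of $A_t$ is $\sigma_t\otimes\nu_t$. Here $\sigma_t\in\Pi$, and $\nu_t$ is any $\mathcal F_t$-measurable distribution on the outsiders' joint actions. The outsiders are *stationary* if $\nu_t$ is a fixed function of $X_t$. This includes the case in which there are no outsiders.

For $w:\mathcal X\to[0,1]$, let
$$\mathsf Hw(x,\sigma,\nu)=\mathbb E\big[(1-\gamma)R+\gamma w(X')\big],$$
where $(R,X')$ is the outcome of playing $\sigma\otimes\nu$ in state $x$.

### 1.3 The value of a set of learners

Let $K$ assign to each state $x$ a set $K(x)$ of mixed actions of the outsiders. Define $v_K:\mathcal X\to[0,1]$ by
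$$v_K(x)=\max_{\pi\in\Pi}\ \inf_{\nu\in K(x)}\mathsf Hv_K(x,\pi,\nu),\tag{1.1}$$
where the infimum over an empty set is 1. The right-hand side is a monotone $\gamma$-contraction in $v_K$. Hence $v_K$ exists, is unique, and can only increase when the sets $K(x)$ shrink.

If the outsiders are unrestricted, $v_K$ is the learners' team-maxmin value. Stationary outsiders correspond to singletons $K(x)$. They induce a Markov decision process whose actions are the learners' joint actions, and $v_K$ is its optimal value. In that case we write $v^*$ and $q^*$ for the optimal value and Q-function, and call $a$ *optimal* at $x$ if $q^*(x,a)=v^*(x)$.

We use the sets revealed by the play itself:

- $K_T(x)=\{\nu_t: t<T,\ X_t=x\}$;
- $K_\infty(x)$ is the set of limit points of $\nu_t$ along the visits to $x$. It is empty if there are finitely many visits.

Following Liu and Su [9], the regret relative to a function $v$ is
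$$\mathrm{Reg}_T(v)=\sum_{t<T}\big(v(X_t)-R_t\big).$$
Up to an additive $1/(1-\gamma)$, this is the sum over $t<T$ of $v(X_t)$ minus the normalized discounted return collected from time $t$ on.

No learning rule can guarantee more than $v_K$ against outsiders restricted to nonempty closed sets $K(x)$. Indeed, given the past, the learners' actions have a product law $\sigma_t$. The outsiders can therefore choose $\nu_t\in K(X_t)$ with $\mathsf Hv_K(X_t,\sigma_t,\nu_t)\le v_K(X_t)$. The martingale strong law then gives $\liminf_T \mathrm{Reg}_T(v_K)/T\ge0$.

## 2 The CAL algorithm

CAL has two components. The first estimates how much the learners can obtain from each state. The second looks for a joint strategy that obtains it.

### 2.1 Learning the values

Each state $x$ has an *aspiration level* $V(x)$, initially 1. As in aspiration learning [6], the learners keep a strategy while it meets this level. As in the bandit protocol of Liu and Halpern [10], they lower the level after a full round of failures.

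The learners share integers $S\ge\sum_{k\in C}m_k$ and $M\ge1$, an exponent $\beta\in\{0,\frac12,1,\frac32,\dots\}$, and $\delta\in(0,1)$. The choice $S=\sum_{k=1}^Nm_k$ is valid for every $C$. For $j\ge1$, set
$$\eta_j=4^{-j},\qquad L_j=\Big\lceil2\ln\frac{24\,SM^2|\mathcal X|\,4^{(2\beta+6)j}}{\delta}\Big\rceil,$$
$$h_j=8SL_j,\qquad B_j=2ML_j\eta_j^{-\beta},\qquad T_j=B_j\eta_j^{-2}.$$
Note that $16j\le L_j=O(j)$.

The visits to each state are divided into *stages* $j=1,2,\dots$, counted separately for each state. Let $V_t$ and $j_t$ be the tables of levels and stage indices just before step $t$. Put $\bar\eta_t=\eta_{j_t(X_t)}$ and
$$\Delta_t=(1-\gamma)R_t+\gamma V_t(X_{t+1})-V_t(X_t).$$

A *trial* with *slack* $s$ is a run of consecutive visits to one state within a stage $j$. Let $Z_\ell$ be the sum of $\Delta_t$ over its first $\ell$ visits. The trial *fails*, and ends, as soon as
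$$Z_\ell<-s\ell-h_j\sqrt\ell.\tag{2.1}$$
It also ends if its phase runs out of visits. Stage $j$ at state $x$ has three phases.

1. The *exploration* lasts $4^j$ visits.
2. The *audit* is one trial with slack $1/\ln(j+1)$, lasting at most $G_j$ visits. We allow *short audits*, $G_j=4^j$, or *long audits*, $G_j=2^jT_j$.
3. The *search* lasts $T_j$ visits and consists of successive trials with slack $S^2\eta_j$. These are grouped into *sweeps* of $B_j$ trials. A sweep is *completed* when all its trials have failed, and $V(x)$ then decreases by $\eta_j$.

At the end of the stage, $V(x)$ is replaced by $\min\{1,\ V(x)+\eta_j\lceil 1/(j\eta_j)\rceil\}$. The added term lies in $[1/j,2/j]$.

All these quantities depend only on the states and rewards, so the learners agree on them. During stage $j$ the level is a multiple of $\eta_j$, and no trial fails at level 0. Thus $V_t$ takes values in $[0,1]$, and a search contains at most $B_j(4^j+1)$ trials.

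The next two lemmas hold on every trajectory, whatever is played. The first says that the average reward keeps up with the average aspiration.

**Lemma 2.1.** *Every trial of stage $j$ satisfies, for all $\ell$ up to its length,*
$$Z_\ell\ge-s\ell-h_j\sqrt\ell-1.\tag{2.2}$$
*For every $T$,*
$$(1-\gamma)\sum_{t<T}\big(V_t(X_t)-R_t\big)\le1+\sum_{t<T}(\bar\eta_t-\Delta_t).\tag{2.3}$$
*Moreover, the sum of $\bar\eta_t-\Delta_t$ over the first $n$ visits to any state is at most $o(n)$.*

**Proof** Condition (2.1) did not hold after $\ell-1$ visits, and $\Delta_t\ge-1$. This gives (2.2).

A level falls by at most $\bar\eta_t$ at step $t$, so
$$\Delta_t\le(1-\gamma)R_t+\gamma V_{t+1}(X_{t+1})-V_t(X_t)+\bar\eta_t.$$
Summing over $t<T$ gives (2.3).

Suppose that the $n$th visit belongs to stage $j\ge2$, so that $n\ge T_{j-1}$. The exploration phases so far have used $O(4^j)=o(n)$ visits. The slacks and $\bar\eta_t$ tend to zero along the visits, so they contribute $o(n)$. The number of trials so far is $O(B_j4^j)=O(4^{-j}n)$. By the Cauchy–Schwarz inequality, the remaining terms of (2.2) add up to $O(h_j2^{-j}n)=o(n)$. □

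The second lemma shows that the increases between stages repair a level that has fallen too far.

**Lemma 2.2.** *Let $b\le1$. Suppose that, in each stage $j\ge j_0$ at $x$, fewer than $j$ sweeps are completed at levels at most $b$. Then $V(x)\ge b-1/j$ throughout every stage $j\ge9j_0$.*

**Proof** Let $w_j$ be the minimum of $b$ and the level at the start of stage $j$. For $j\ge j_0$, the level stays at least $w_j-j\eta_j\ge w_j-1/(2j)$ during the stage. Hence $w_{j+1}\ge\min\{b,\ w_j+1/(2j)\}$. Since $\sum_{j=j_0}^{9j_0-1}1/(2j)>1$, we have $w_j=b$ for all $j\ge9j_0$. □

### 2.2 Learning to coordinate

During exploration, each learner plays uniformly at random. During an audit at $x$, learner $k$ plays a stored action $\bar a^k(x)$, its *convention*. If the audit fails, every learner redraws its convention uniformly.

The search alternates between *pure* and *mixed* trials. In a pure trial, each learner draws an action uniformly and holds it.

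For mixed trials, learner $k$ has an exponent $\alpha_k\in\{0,\frac12,1\}$. We require
$$\alpha_k+\alpha_l\ge1\quad\text{for all distinct }k,l\in C.\tag{2.4}$$
In stage $j$, let $r_k=\eta_j^{\alpha_k}$. A *cell* of learner $k$ is a set $c+r_k\mathcal P(\mathcal A^k)$, where the entries of the vector $c$ are nonnegative multiples of $r_k/m_k$ with sum $1-r_k$. There are at most $(m_k/r_k)^{d_k}$ cells, and only one if $r_k=1$.

The cells cover $\mathcal P(\mathcal A^k)$. To see this, round the entries of a distribution down to multiples of $r_k/m_k$, which removes less than $r_k$ in total. Then lower them further until their sum is $1-r_k$.

In a mixed trial, each learner draws a cell uniformly and starts a fresh copy of the bandit algorithm Exp3-IX [12]. At each visit, with probability $r_k$, it plays the action proposed by this copy and returns to it the loss $1-(1-\gamma)R_t-\gamma V_t(X_{t+1})$. Otherwise it samples from $c/(1-r_k)$. Its mixed action therefore stays in its cell. The product of the learners' cells is the *joint cell*.

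We use the following guarantee [12, Theorem 1]. Consider $m$ actions and adaptively chosen losses in $[0,1]$. With probability at least $1-p$, the regret of the anytime version of Exp3-IX after $\ell$ rounds is at most
$$4\sqrt{m\ell\ln m}+\big(2\sqrt{m\ell/\ln m}+1\big)\ln(2/p).$$
For $2\le m\le S$ and $p=e^{-L_j}$, this is at most $6L_j\sqrt{m\ell}$.

Small individual regrets do not in general rule out a profitable joint deviation. Inside a joint cell they do, because (2.4) makes the interaction between any two learners small.

Write $u_t(\pi)=\mathsf HV_t(X_t,\pi,\nu_t)$. Call stage $j$ at $x$ *regular* if the following holds for each of its trials and each $\ell$ up to the length of that trial, with sums taken over the first $\ell$ visits:
$$\Big|Z_\ell-\sum_t\big(u_t(\sigma_t)-V_t(x)\big)\Big|\le L_j\sqrt\ell,\tag{2.5}$$
and, if the trial is mixed, for every $\pi$ in its joint cell,
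$$\sum_t\big(u_t(\pi)-u_t(\sigma_t)\big)\le(S^2-1)\eta_j\ell+7SL_j\sqrt\ell.\tag{2.6}$$

**Lemma 2.3.** *Whatever the outsiders do, the probability that stage $j$ at $x$ is not regular is at most $\delta/(2|\mathcal X|4^j)$.*

**Proof** Fix the index of a trial and a length $\ell$, padding with zeros if the trial ends earlier. We have $\mathbb E[\Delta_t\mid\mathcal F_t]=u_t(\sigma_t)-V_t(x)$. By the Azuma–Hoeffding inequality, each side of (2.5) fails with probability at most $e^{-L_j}$.

Suppose that the trial is mixed, and fix a learner $k$. Before $k$ tosses its coins at a visit, sample the other players' actions and, for each $a\in\mathcal A^k$, the outcome $(R,X')$ that will occur if $k$ plays $a$. This does not change the law of the play. Put $y_t(a)=(1-\gamma)R+\gamma V_t(X')$. Let $I_t$ indicate that $k$ consults Exp3-IX, and let $z_t$ be the distribution it proposes.

If the Exp3-IX bound holds for every possible number of consultations, then for every $a$,
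$$\sum_tI_t\big(y_t(a)-y_t(A_t^k)\big)\le6L_j\sqrt{m_k\ell}.$$
The summands lie in $[-1,1]$ and have conditional means $r_k\big(u_t(a,\sigma_t^{-k})-u_t(z_t,\sigma_t^{-k})\big)$. For each $a$, replacing them by these means costs at most $L_j\sqrt\ell$, except with probability $e^{-L_j}$.

Every $\pi^k$ in the cell satisfies $\pi^k-\sigma_t^k=r_k(z-z_t)$ for a fixed distribution $z$. Averaging over $a\sim z$ gives
$$\sum_t\big(u_t(\pi^k,\sigma_t^{-k})-u_t(\sigma_t)\big)\le7L_j\sqrt{m_k\ell}.\tag{2.7}$$

The function $u_t$ is multilinear, so
$$u_t(\pi)-u_t(\sigma_t)=\sum_{k\in C}u_t(\pi^{<k},\ \pi^k-\sigma_t^k,\ \sigma_t^{>k}).$$
In the $k$th term, replace $\pi^l$ by $\sigma_t^l$ for one $l<k$ at a time. Each replacement changes the term by $r_kr_l$ times a second difference of numbers in $[0,1]$. By (2.4), this is at most $2\eta_j$ in absolute value. The total change is at most $|C|(|C|-1)\eta_j\le(S^2-1)\eta_j$. Summing over $t$ and using (2.7) gives (2.6).

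The number of trials and their lengths are both at most $2^jT_j$. For each trial and each length, we have excluded at most $2+|C|+S\le3S$ events of probability at most $e^{-L_j}$. Since $L_j^2\le e^{L_j/2}$, the total probability is at most
$$3S(2^jT_j)^2e^{-L_j}\le12SM^24^{(2\beta+5)j}e^{-L_j/2}\le\frac{\delta}{2|\mathcal X|4^j}.\qquad\square$$

Figure 1 collects the steps of the algorithm.

> **Initialization:** For all $x$, set $V(x)=1$ and $j(x)=1$, and draw $\bar a^k(x)$ uniformly.
>
> Each state $x$ runs the program below, which advances only when $x$ is visited. Write $j=j(x)$.
>
> **Exploration**
>
> 1: Play uniformly at random for $4^j$ visits.
>
> **Audit**
>
> 2: Play $\bar a^k(x)$ in one trial with slack $1/\ln(j+1)$, for at most $G_j$ visits.
>
> 3: **If** the trial fails, redraw $\bar a^k(x)$ uniformly.
>
> **Search**
>
> 4: For $T_j$ visits, run successive trials with slack $S^2\eta_j$:
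>
> a. in an odd-numbered trial, draw an action and hold it;
>
> b. in an even-numbered trial, draw a cell and run Exp3-IX inside it;
>
> c. after every $B_j$th failure in this search, **set** $V(x)=V(x)-\eta_j$.
>
> **End of the stage**
>
> 5: **Set** $V(x)=\min\{1,V(x)+\eta_j\lceil1/(j\eta_j)\rceil\}$ and $j(x)=j+1$. Return to 1.

Figure 1: CAL as run by learner $k$.

We can now state the main result. Let $\mathcal X_\infty$ be the set of states visited infinitely often.

**Theorem 2.4.** *Consider any team Markov game and any nonempty set $C$ of players. Assume that:*

1. *the players in $C$ run CAL with the same $S$, $M$, $\beta$, $\delta$ and audit lengths;*
2. *$S\ge\sum_{k\in C}m_k$, and $\alpha_k=\frac12$ for every $k\in C$.*

*Then the following statements hold w.p.1.*

*(a) Whatever the outsiders do, $\liminf_tV_t(x)\ge v_{K_\infty}(x)$ for all $x\in\mathcal X_\infty$, and*
$$\limsup_{T\to\infty}\frac1T\mathrm{Reg}_T(v_{K_\infty})\le0.$$

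*(b) If the outsiders are stationary, no joint action of the learners can lead out of $\mathcal X_\infty$. At every $x\in\mathcal X_\infty$:*

- *every joint action of the learners is played infinitely often, and $V_t(x)\to v^*(x)$;*
- *the joint convention changes finitely many times, and its final value is optimal;*
- *the fraction of visits at which the learners' joint action is optimal tends to 1;*
- *with long audits, the fraction of visits at which they play the final convention tends to 1.*

**Proof** By Lemma 2.3 and the Borel–Cantelli lemma, all but finitely many stages are regular. We also claim that, w.p.1, the following holds for each $\varepsilon>0$ and all large $j$.

(∗) The draws for any $j$ consecutive sweeps of stage $j$ include every pure joint action and, for every $\pi\in\Pi$, a joint cell lying within distance $\varepsilon$ of $\pi$.

To see this, fix a rational $\varepsilon$ and a finite $\varepsilon/2$-net of $\Pi$. As $j$ grows, the cells shrink and their positions become uniformly distributed on the simplices. So, for large $j$, a random joint cell lies within $\varepsilon/2$ of a given net point with probability at least some $p>0$. Take $p$ also smaller than the probability of drawing any given pure joint action.

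There are at least $j^2$ independent draws of each kind in $j$ sweeps. Hence (∗) fails at stage $j$ with probability $O(4^j(1-p)^{j^2})$, which is summable. This proves the claim.

*Part (a).* Put $v=v_{K_\infty}$, and let $\xi$ be the positive part of $\max_{x\in\mathcal X_\infty}\limsup_t(v(x)-V_t(x))$. Fix $\varepsilon>0$, a state $x\in\mathcal X_\infty$, and a maximizer $\pi$ in (1.1) at $x$. At all sufficiently late visits to $x$:

- $\nu_t$ is within $\varepsilon$ of $K_\infty(x)$, by compactness;
- $V_t\ge v-\xi-\varepsilon$ on $\mathcal X_\infty$;
- $\sum_{y\notin\mathcal X_\infty}\mathbb P[X_{t+1}=y\mid\mathcal F_t]\le\varepsilon$.

The last statement follows from the conditional Borel–Cantelli lemma, applied to each $y$. If also $\sigma_t$ is within $\varepsilon$ of $\pi$, then
$$u_t(\sigma_t)\ge\mathsf Hv(x,\sigma_t,\nu_t)-\gamma\xi-2\varepsilon\ge v(x)-\gamma\xi-4\varepsilon=:b.$$

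By (2.5), a late trial whose joint cell lies within $\varepsilon$ of $\pi$ cannot fail at a level at most $b$. The sweeps of a stage that take place at such levels are consecutive. By (∗), fewer than $j$ of them are completed in a late stage $j$.

Lemma 2.2 now gives $\liminf_tV_t(x)\ge b$. Hence $\xi\le\gamma\xi+4\varepsilon$ for every $\varepsilon>0$, and so $\xi=0$. It follows that $\sum_{t<T}(v(X_t)-V_t(X_t))\le o(T)$. Lemma 2.1 gives $\sum_{t<T}(V_t(X_t)-R_t)\le o(T)$. Adding the two bounds proves (a).

*Part (b).* We first compare the stage indices of different states. Write $x\to y$ if some joint action of the learners leads from $x$ to $y$ with positive probability.

Let $x\in\mathcal X_\infty$. By Hoeffding's inequality and the Borel–Cantelli lemma, the exploration phase of each late stage $j$ at $x$ uses every joint action. It also produces at least a constant multiple of $4^j$ transitions to each $y$ with $x\to y$. Thus $\mathcal X_\infty$ is closed under $\to$.

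Stage lengths grow at most exponentially, so $x\to y$ implies $j_t(x)=O(j_t(y))$. Any two states of $\mathcal X_\infty$ are joined by a path, since the trajectory passes from one to the other. Hence there is an integer $\Lambda$ such that, for all large $t$,
$$\max_{x\in\mathcal X_\infty}j_t(x)\le\Lambda\min_{x\in\mathcal X_\infty}j_t(x).\tag{2.8}$$

Next we bound the error in the levels. Let $\omega(i)$ be the supremum of $|V_t(x)-v^*(x)|$ over $x\in\mathcal X_\infty$ and over all times at which the minimum in (2.8) is at least $i$. Take $i$ large, and consider a stage $j>\Lambda i$ at $x\in\mathcal X_\infty$. At each of its visits,
$$|u_t(a)-q^*(x,a)|\le\gamma\omega(i)\quad\text{for every joint action }a.\tag{2.9}$$

By (2.5), a pure trial with an optimal action cannot fail at a level at most $v^*(x)-\gamma\omega(i)$. By (∗) and Lemma 2.2,
$$V(x)\ge v^*(x)-\gamma\omega(i)-1/j$$
throughout every stage $j\ge18\Lambda i$.

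In the other direction, the search of a stage $j>\Lambda i$ contains a trial of length at least $T_j/(B_j(4^j+1))\ge4^j/2$. By (2.2), (2.5) and (2.9), the level during this trial is at most $v^*(x)+\gamma\omega(i)+O(j2^{-j})$. Throughout stage $j+1$ the level is therefore at most $v^*(x)+\gamma\omega(i)+3/j$.

The two bounds give
$$\omega(18\Lambda i)\le\gamma\omega(i)+1/i$$
for all large $i$. Since $\omega$ is nonincreasing, iteration yields $\omega(i)=O(i^{-c})$ for some $c>0$. In particular, $V_t\to v^*$ on $\mathcal X_\infty$.

Now consider the audit of a late stage $j$ at $x$, with joint convention $\bar a$. By (2.8),
$$u_t(\bar a)-V_t(x)=q^*(x,\bar a)-v^*(x)+O(j^{-c}).$$
If $\bar a$ is optimal, (2.5) shows that the audit does not fail, because $j^{-c}=o(1/\ln(j+1))$. Otherwise (2.5) shows that it fails within $O(j^2)<G_j$ visits. The successive redraws are independent and uniform, so w.p.1 there are only finitely many failures, and the final convention is optimal.

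Finally, given $\mathcal F_t$ and the learners' joint action $a$, the mean of $\Delta_t$ at $x$ is $q^*(x,a)-v^*(x)+o(1)$. By Lemma 2.1 and the martingale strong law, the average of the nonnegative gaps $v^*(x)-q^*(x,a)$ over the visits to $x$ tends to zero. Thus the fraction of suboptimal joint actions tends to zero. With long audits, every late audit lasts its full $2^jT_j$ visits, so audits make up a fraction of the visits tending to 1. □

To recover the conclusion of [11, Theorem 2.2], let $C$ contain all players. That theorem relies on every state-action pair being visited infinitely often, which forces all states to communicate. Then $\mathcal X_\infty=\mathcal X$, and the final conventions form an optimal Nash equilibrium. Players that observe joint actions can also run Q-learning alongside CAL, with the usual step sizes. It converges to $Q^*$ by [17], since every pair is visited infinitely often.

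Unlike CQL, CAL is given the range of the rewards. For the deterministic rewards of [11], part (b) does not need this information. The learners can guess a range, and restart with a doubled range whenever a reward falls outside it. After the last restart, the play is that of CAL in the game with clipped rewards. Clipping changes nothing on $\mathcal X_\infty$, where every possible transition recurs.

The next result gives rates.

**Theorem 2.5.** *Suppose that the learners run CAL with short audits and that (2.4) holds. Assume one of the following:*

1. *The outsiders are arbitrary, $\beta\ge\sum_{k\in C}\alpha_kd_k$, and $M\ge\prod_{k\in C:\,\alpha_k>0}m_k^{d_k}$. In this case let $v=v_{K_T}$.*
2. *The outsiders are stationary and $M\ge\prod_{k\in C}m_k$. In this case let $v=v^*$.*

*Put $\theta=(\beta+1)/(\beta+2)$ and $J=1+\lfloor\log_{16}T\rfloor$. With probability at least $1-\delta$, for all $T\ge1$,*
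$$\mathrm{Reg}_T(v)\le\frac{c_0\,4^\beta S^2L_J^4}{(1-\gamma)^2}\,\big(|\mathcal X|M\big)^{1-\theta}\,T^\theta,$$
*where $c_0$ is an absolute constant.*

**Proof** In case 1, stage $j$ has at most $M\eta_j^{-\beta}$ joint cells, and a sweep draws $ML_j\eta_j^{-\beta}$ of them. A given sweep therefore misses a given cell with probability at most $e^{-L_j}$. The same holds for pure joint actions in case 2. At most $4^j$ sweeps are completed in the stage, and
$$4^jM\eta_j^{-\beta}e^{-L_j}\le\frac{\delta}{2|\mathcal X|4^j}.$$
Together with Lemma 2.3, this gives an event of probability at least $1-\delta$ on which all stages are regular and every completed sweep contains every joint cell (case 1) or every pure joint action (case 2). We work on this event and fix $T$.

We first show by induction that $V_t\ge v$ for $t\le T$. This is true initially, and only a decrease can violate it. Suppose that a sweep at $x$ is completed before time $T$, in stage $j$ and at level $w$.

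In case 1, one of its failed trials has a joint cell containing a maximizer $\pi$ of (1.1) at $x$. At each visit of that trial, $\nu_t\in K_T(x)$ and $V_t\ge v$, so $u_t(\pi)\ge v(x)$. By (2.5) and (2.6),
$$Z_\ell\ge\big(v(x)-w\big)\ell-(S^2-1)\eta_j\ell-h_j\sqrt\ell.$$
In case 2, (2.5) gives the same inequality for a pure trial with an optimal action. Since the trial failed, (2.1) implies $w-\eta_j>v(x)$. This completes the induction.

Put $e_t=V_t(X_t)-v(X_t)\ge0$. By (2.3),
$$(1-\gamma)\,\mathrm{Reg}_T(v)\le1+\sum_{t<T}\big(\bar\eta_t-\Delta_t-(1-\gamma)e_t\big).\tag{2.10}$$
We bound the contribution of one stage $j$ at one state, truncated at time $T$. The exploration and the audit contribute at most $4\cdot4^j$. During a search trial of length $\ell$, $e_t$ has a constant value $e$. By (2.2), the trial contributes at most
$$(S^2+2)\eta_j\ell+1+h_j\sqrt\ell-(1-\gamma)(e+\eta_j)\ell\ \le\ (S^2+2)\eta_j\ell+1+\frac{h_j^2}{4(1-\gamma)(e+\eta_j)}.$$

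Each level is used by at most $B_j$ trials of the search. At the $i$th lowest level used, $e+\eta_j\ge i\eta_j$. Hence the sum of $1/(e+\eta_j)$ over the trials is at most
$$\frac{B_j}{\eta_j}\sum_{i=1}^{4^j+1}\frac1i\le\frac{B_jL_j}{\eta_j}.$$
The lengths add up to at most $B_j\eta_j^{-2}$, and there are at most $2B_j/\eta_j$ trials. The stage therefore contributes at most an absolute constant times $S^2ML_j^44^{(\beta+1)j}/(1-\gamma)$.

Suppose that $x$ is visited $n_x$ times before $T$, and that its last stage is $j$. Either $j=1$ or $n_x\ge T_{j-1}\ge M4^{(\beta+2)(j-1)}$. Hence $j\le J$ and
$$\sum_{i\le j}4^{(\beta+1)i}\le2\cdot4^{\beta+1}\big(1+(n_x/M)^\theta\big).$$
By concavity, $M\sum_x(1+(n_x/M)^\theta)\le|\mathcal X|M+(|\mathcal X|M)^{1-\theta}T^\theta$. Substitution in (2.10) proves the claim when $T\ge|\mathcal X|M$. For smaller $T$, it follows from $\mathrm{Reg}_T(v)\le T$. □

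Let $d=\sum_{k\in C}d_k$. Taking every $\alpha_k=\frac12$ allows $\beta=d/2$ in case 1. Taking $\alpha_k=0$ for a learner with the most actions, and $\alpha_k=1$ for the rest, allows $\beta=d-\max_{k\in C}d_k$. The better of these choices gives regret $\tilde O(T^{(\kappa+1)/(\kappa+2)})$, where
$$\kappa=\min\Big\{\frac d2,\ d-\max_{k\in C}d_k\Big\}.\tag{2.11}$$

If nothing is known about $C$, one can take $\alpha_k=\frac12$ and compute $\beta$ and $M$ from all $N$ players. Alternatively, $\beta=0$ in case 2 gives regret $\tilde O(\sqrt T)$ against stationary outsiders, while Theorem 2.4 still holds against all others.

## 3 Some illustrative games

All three games in this section have one state. In such a game, $v_K$ is the largest expected reward that a product distribution guarantees against $K$.

The first game shows that CQL does not satisfy Theorem 2.4(b). There is one learner and one outsider, with $\gamma=0$ and the rewards of Figure 2. The outsider plays uniformly at random, so the learner's best response is action 2.

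| | outsider plays 1 | outsider plays 2 |
|---|---|---|
| learner plays 1 | 1 | 0 |
| learner plays 2 | 0.9 | 0.9 |

Figure 2: A game in which CQL does not learn a best response.

CQL responds to a virtual game that pays 1 for nearly optimal joint actions and 0 for the others. Here it eventually pays only for $(1,1)$. When not exploring, the learner plays action 1 if its sample of the history contains the outsider's action 1, and randomizes otherwise. CAL settles on action 2.

In the second game, two learners and one outsider each choose a bit. The reward is 1 if the learners agree with each other and differ from the outsider, and 0 otherwise. Suppose that the outsider always gives each bit probability at least $p\le\frac12$. Agreeing on a fixed bit guarantees $p$, and independent fair coins guarantee $\frac14$. Hence CAL earns at least $\max\{p,\frac14\}$ per step in the limit, without knowing $p$ or which player is the outsider. When $p=0$, the outsider can hold any deterministic coordination rule to reward 0.

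The third game shows that the exponent given by (2.11) cannot be improved. Fix the learners' action sets, and let $\mathcal A^C$ be their product. There is one outsider, whose actions are the functions $g:\mathcal A^C\to\{0,1\}$. When the learners play $a$, the reward is $g(a)$. By randomizing, the outsider can make the reward a Bernoulli variable with any prescribed mean $f(a)\in[0,1]$. Call this game $\Gamma_0$.

The outsider will hide a good strategy behind correlations that no single learner can observe. We must show that the learners cannot exploit these correlations jointly either. The tool is a hypercontractive inequality, applied one step at a time in the spirit of [1].

**Lemma 3.1.** *Let $\sigma\in\Pi$, let $k\ne l$, and let $|\rho'|\le\rho<1$. Let $\phi_k$ and $\phi_l$ take values in $[-1,1]$ and have mean zero under $\sigma^k$ and $\sigma^l$, respectively. Suppose that $a$ has density $1+\rho'\phi_k(a^k)\phi_l(a^l)$ with respect to $\sigma$. Then, for all nonnegative functions $F_i$,*
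$$\mathbb E\prod_{i\in C}F_i(a^i)^{1-\rho}\le\prod_{i\in C}\big(\mathbb E_{\sigma^i}F_i\big)^{1-\rho}.$$

**Proof** Put $g_i=F_i^{1-\rho}$. If some $g_i$ has mean zero, both sides vanish. Otherwise, by homogeneity, assume that $\mathbb E_{\sigma^i}g_i=1$ for every $i$. Let $E_i=\mathbb E_{\sigma^i}[g_i\ln g_i]\ge0$.

For $i\in\{k,l\}$, Pinsker's inequality gives $|\mathbb E_{\sigma^i}[g_i\phi_i]|\le\mathbb E_{\sigma^i}|g_i-1|\le\sqrt{2E_i}$. The left-hand side is therefore at most
$$1+2\rho\sqrt{E_kE_l}\le e^{\rho(E_k+E_l)}.$$
Jensen's inequality under the distribution $g_i\sigma^i$ gives
$$\mathbb E_{\sigma^i}F_i=\mathbb E_{\sigma^i}\big[g_i\,g_i^{\rho/(1-\rho)}\big]\ge e^{\rho E_i/(1-\rho)}.$$
So the right-hand side is at least $e^{\rho\sum_iE_i}$. □

**Theorem 3.2.** *Let $|C|\ge2$, define $\kappa$ by (2.11), and put $\theta=(\kappa+1)/(\kappa+2)$. There are $c>0$ and $T_0$, depending only on the sizes of the learners' action sets, with the following property.*

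*Let $T\ge T_0$. Let each learner in $\Gamma_0$ follow any rule based on the past rewards, its own past actions and its private coins. The rules may be designed together, with knowledge of $\Gamma_0$ and $T$. Then some strategy of the outsider, depending only on past actions and rewards, gives*
$$\mathbb E\,\mathrm{Reg}_T(v_{K_T})\ge c\,(T/\ln T)^\theta.$$

**Proof** By Kuhn's theorem, we may assume that learner $k$ samples from a distribution $\sigma_t^k$ determined by the past rewards and its own past actions. The outsider can compute $\sigma_t$. Put
$$\rho=\frac1{\ln T},\qquad\varepsilon=c_1T^{-1/(\kappa+2)}(\ln T)^{-\theta},\qquad\lambda=\frac{2\varepsilon}\rho,$$
where $c_1>0$ will be chosen small. For large $T$, we have $\rho<1$, $\varepsilon\le\frac14$ and $1/T\le\lambda\le1$.

*The outsider's strategy.* Fix a target $\pi\in\Pi$. At time $t$, let $U_k=\{a:\pi^k(a)>\sigma_t^k(a)\}$, and define
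$$\phi_k=\mathbf 1_{U_k}-\sigma_t^k(U_k),\qquad\tau_k=\pi^k(U_k)-\sigma_t^k(U_k).$$
Thus $\tau_k$ is the distance between $\pi^k$ and $\sigma_t^k$. The function $\phi_k$ has mean 0 under $\sigma_t^k$ and mean $\tau_k$ under $\pi^k$.

Call step $t$ a *hit* if $\tau_k\tau_l<\lambda$ for all $k\ne l$. At a hit, the outsider uses $f\equiv\frac12+\varepsilon$. Otherwise it takes the first pair $k\ne l$ with $\tau_k\tau_l\ge\lambda$ and uses
$$f(a)=\frac12+\varepsilon\,\frac{\phi_k(a^k)\phi_l(a^l)}{\tau_k\tau_l}\in\Big[\frac{1-\rho}2,\frac{1+\rho}2\Big].$$

In both cases $f$ has mean $\frac12+\varepsilon$ under $\pi$, so $v_{K_T}\ge\frac12+\varepsilon$. When there is no hit, $f$ has mean $\frac12$ under $\sigma_t$. Let $P_\pi$ be the resulting law of the learners' actions and the rewards, and let $W$ be the number of hits before $T$. The expected regret is at least
$$\varepsilon\big(T-\mathbb E_{P_\pi}W\big).\tag{3.1}$$

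*An auxiliary law.* Define $Q_\pi$ in the same way, except that $f\equiv\frac12$ at hits. Under $Q_\pi$, each $R_t$ is a fair coin independent of the past. Given the past and $R_t$, the learners' joint action has a density of the form in Lemma 3.1 with respect to $\sigma_t$. Here $\rho'=0$ at a hit, and $\rho'=\pm2\varepsilon/(\tau_k\tau_l)$ otherwise. We may thus generate the whole reward sequence $\mathbf R$ first, and then the actions.

Fix $\mathbf R$. Let $P_0^k$ be the law of learner $k$'s actions when its rule is run alone and is fed these rewards. This law does not depend on $\pi$.

Fix a time $t$ and radii $s_k>0$. The event that $\tau_k\le s_k$ at time $t$ depends only on learner $k$'s first $t$ actions. Let $Y_i^k$ be its conditional probability under $P_0^k$, given the first $i$ of these actions. The mean of $Y_{i+1}^k$ under $\sigma_i^k$ is $Y_i^k$. By Lemma 3.1, $\prod_k(Y_i^k)^{1-\rho}$ is a supermartingale under $Q_\pi(\cdot\mid\mathbf R)$. Therefore
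$$Q_\pi(\tau_k\le s_k\text{ for all }k\mid\mathbf R)\le\prod_kP_0^k(\tau_k\le s_k)^{1-\rho}.$$

Now draw the $\pi^k$ independently and uniformly from their simplices. The $k$th factor depends on $\pi$ only through $\pi^k$, and a ball of radius $s_k$ in that simplex has measure $O(s_k^{d_k})$. Apply Jensen's inequality to each factor, and then average over $\mathbf R$, whose law does not depend on $\pi$. We obtain
$$\mathbb E_\pi\,Q_\pi(\tau_k\le s_k\text{ for all }k)=O\Big(\prod_ks_k^{d_k(1-\rho)}\Big).\tag{3.2}$$

*Counting hits.* At a hit, let $k$ maximize $\tau_k$. Let $s$ be the smallest number of the form $2^i\sqrt\lambda$, with integer $i\ge0$, that is at least $\tau_k$. Then $s\in[\sqrt\lambda,2]$, and $\tau_l\le2\lambda/s$ for all $l\ne k$.

So a hit at time $t$ belongs to one of $O(\ln T)$ events of the form (3.2), with $s_k=s$ and $s_l=2\lambda/s$ for $l\ne k$. The product $s^{d_k}(2\lambda/s)^{d-d_k}$ is monotone in $s$. Evaluating it at the two endpoints bounds it by
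$$O\big(\max\{\lambda^{d/2},\lambda^{d-d_k}\}\big)=O(\lambda^\kappa).$$
Since $\lambda^{-\kappa\rho}\le e^\kappa$, it follows that
$$\bar w:=\frac1T\,\mathbb E_\pi\mathbb E_{Q_\pi}W\le c_2\,\varepsilon^\kappa(\ln T)^{\kappa+1},$$
where $c_2$ does not depend on $c_1$. As $\kappa\ge1$, this bound tends to zero. Also $T\varepsilon^2\bar w\le c_2c_1^{\kappa+2}$, which is at most $\frac1{32}$ if $c_1$ is small.

*Change of measure.* We finish as in [2]. The laws $Q_\pi$ and $P_\pi$ differ only in the rewards at hits. By the chain rule,
$$\mathrm{KL}(Q_\pi\,\|\,P_\pi)=-\tfrac12\ln(1-4\varepsilon^2)\,\mathbb E_{Q_\pi}W\le4\varepsilon^2\,\mathbb E_{Q_\pi}W.$$
Pinsker's and Jensen's inequalities give
$$\frac1T\,\mathbb E_\pi\mathbb E_{P_\pi}W\le\bar w+\sqrt{2T\varepsilon^2\bar w}\le\frac12$$
for large $T$. By (3.1), some target $\pi$ yields expected regret at least $\varepsilon T/2=(c_1/2)(T/\ln T)^\theta$. □

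For one learner, $\kappa=0$. A stationary outsider in $\Gamma_0$ can then simulate any Bernoulli bandit, which gives the lower bound $\Omega(\sqrt T)$ of [2]. Taking $\delta=1/T$ in Theorem 2.5 bounds the expected regret from above. Thus $(\kappa+1)/(\kappa+2)$ is the minimax exponent for every set of learners.

## 4 Discussion

We close with three remarks on the scope of these results.

First, Theorem 3.2 concerns learners that do not observe the other players' actions. Theorems 2.4 and 2.5 also apply when actions are observed, as in [11], but we have not determined the best exponent in that setting.

Second, different guarantees use different parameters. Theorem 2.4 needs no knowledge of $C$, whereas the optimal exponent needs the sizes of the learners' action sets. The rates use short audits, while convergence of play to a single joint policy uses long ones. We give no bound on the time at which the conventions stop changing, and we do not claim optimal dependence on $\gamma$ or on the constants.

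Third, for a single learner with $m$ actions, Theorem 2.5 applies with $\alpha=\beta=0$, $M=1$ and $S=m$. It gives regret $\tilde O\big(m^2\sqrt{|\mathcal X|T}/(1-\gamma)^2\big)$ against an arbitrary, unobserved opponent. The worst-case bounds of [8, 13] have order $T^{2/3}$, but they concern episodic regret, which our discounted bound does not control.

Throughout, the common reward keeps the learners' trials aligned. A natural next question is which of these guarantees survive when each learner receives its own noisy reward and the outsiders remain arbitrary.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6):925–939, 1976.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[3] A. Bernstein, S. Mannor, and N. Shimkin. Opportunistic approachability and generalized no-regret problems. *Mathematics of Operations Research*, 39(4), 2014.

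[4] M. Bowling and M. Veloso. Multiagent learning using a variable learning rate. *Artificial Intelligence*, 136:215–250, 2002.

[5] R. I. Brafman and M. Tennenholtz. Learning to coordinate efficiently: A model-based approach. *Journal of Artificial Intelligence Research*, 19:11–23, 2003.

[6] G. C. Chasparis, A. Arapostathis, and J. S. Shamma. Aspiration learning in coordination games. *SIAM Journal on Control and Optimization*, 51, 2013.

[7] A. S. Donmez, O. Unlu, and M. O. Sayin. Logit-Q dynamics for efficient learning in stochastic teams. arXiv:2302.09806, 2023.

[8] J. Liu, H. Luo, Z. Zhang, and L. J. Ratliff. Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. Preprint, 2026.

[9] S. Liu and H. Su. Regret bounds for discounted MDPs. arXiv:2002.05138, 2020.

[10] X. Liu and J. Y. Halpern. Bounded rationality in Las Vegas: Probabilistic finite automata play multi-armed bandits. arXiv:2006.16950, 2020.

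[11] F. S. Melo and M. I. Ribeiro. Rational and convergent model-free adaptive learning for team Markov games. Technical Report RT-601-07, Instituto de Sistemas e Robótica, Lisbon, 2007.

[12] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *Advances in Neural Information Processing Systems*, volume 28, 2015.

[13] Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. In *Proceedings of the 38th International Conference on Machine Learning*, 2021.

[14] B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21:309–321, 1997.

[15] T. Vu, R. Powers, and Y. Shoham. Learning against multiple opponents. In *Proceedings of the 5th International Joint Conference on Autonomous Agents and Multiagent Systems*, 2006.

[16] X. Wang and T. Sandholm. Reinforcement learning to play an optimal Nash equilibrium in team Markov games. In *Advances in Neural Information Processing Systems*, volume 15, 2003.

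[17] C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

[18] L. Xu, K. Bi, and W. Chang. Decentralized multi-player Q-learning in episodic Markov decision processes with information asymmetry. arXiv:2608.12753, 2026.

[19] B. Yongacoglu, G. Arslan, and S. Yüksel. Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. arXiv:1903.05812, 2019.
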